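# A LOGARITHMIC LAW FOR THE SMOOTHED NUMBER OF MINIMAL VALUES IN BINARY VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We consider minimization problems with $n$ criteria on an arbitrary subset of $\{0,1\}^N$. At least two of the criteria, and all but at most one, are linear, with independent random coefficients in $[-1,1]$ whose densities are bounded by $\phi\ge1$. The remaining criterion, if there is one, is an arbitrary fixed function. For fixed $n$ and quasiconcave densities, we prove that the expected number of minimal values is $O((N^2\phi/\log N)^{n-1})$. This order is attained for large $N$ whenever $\phi\le 2^{N/(4n)}$. For arbitrary densities and fixed $n$ and $\phi$, the largest possible expected number has order $(N^2/\log N)^{n-1}$.

## 1. Introduction

How many minimal values does a typical vector optimization problem have? Zaslavski [13] proved that, on a boundedly compact metric space without isolated points, a generic continuous coercive problem with at least two criteria has infinitely many. On a finite space the question becomes quantitative, and the usual way of making a problem typical is to perturb its coefficients at random. This approach, known as smoothed analysis, was applied to vector optimization by Beier and Vöcking [2].

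Consider $N$ binary variables, one arbitrary criterion and $d$ linear criteria whose coefficients have densities bounded by $\phi$. For $d=1$, the expected number of minimal values is $O(N^2\phi)$ [1] and can be $\Omega(N^2)$ [2]. For every fixed $d$ it is polynomial, by a theorem of Röglin and Teng [11]. Moitra and O'Donnell [9] obtained the bound $O(N^{2d}\phi^{d(d+1)/2})$, and Brunsch and Röglin [5] obtained $O(N^{2d}\phi^d)$ for quasiconcave densities. The lower bounds of [4] are $\Omega(N^d)$ for constant $\phi$ and $\Omega(N^{d-1.5}\phi^d)$ for $\phi$ not too large. The problem of closing this gap is discussed in [4, 5, 9].

We determine the exact order for quasiconcave densities, and for arbitrary densities when $\phi$ is fixed. As soon as $d\ge2$, the order $N^{2d}$ cannot be attained in these cases, whatever the feasible set and the arbitrary criterion may be: a factor $(\log N)^d$ is always lost.

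Finite-dimensional spaces carry the Chebyshev norm $\|\cdot\|$ and the coordinatewise order. Both $\operatorname{Card}(B)$ and $|B|$ denote cardinality, and $[N]=\{1,\dots,N\}$. For $x,y\in\{0,1\}^N$, let $x\triangle y$ be the set of indices at which they differ, and let $\rho(x,y)=|x\triangle y|$. For numbers or vectors $z_j$, we write $z(B)=\sum_{j\in B}z_j$. Logarithms are natural. The letters $c,C$ denote positive constants which depend only on $n$ and may change from line to line.

Let $N\ge2$, $d\ge2$, $n\in\{d,d+1\}$ and $\phi\ge1$. Let $X\subset\{0,1\}^N$ be nonempty. Let $W$ be a $d\times N$ matrix with independent entries, each having a density which is bounded by $\phi$ and vanishes outside $[-1,1]$. Define $F:X\to\mathbb R^n$ by

$$F(x)=Wx\quad\text{if }n=d,\qquad F(x)=(Wx,f(x))\quad\text{if }n=d+1, \tag{1.1}$$

where $f:X\to\mathbb R$ is any deterministic function. We call $F$ a *$\phi$-smooth problem of type $(N,n,d)$*. As in [13], $v(F)$ is the set of minimal elements of $F(X)$, and $x$ is a point of minimum if $F(x)\in v(F)$.

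Our starting point, established in Section 2, needs no further assumption on the densities.

**PROPOSITION 1.1.** *Every $\phi$-smooth problem of type $(N,n,d)$ satisfies*

$$\mathbf E\operatorname{Card}(v(F))\le e^{2d}(17N^2\phi)^{n-1}. \tag{1.2}$$

For a density $g\le\phi$ vanishing outside $[-1,1]$, put

$$\Lambda(g)=\phi^{-1}\sum_{l\in\mathbb Z}\sup\{g(t):l\le\phi t<l+1\}. \tag{1.3}$$

We always have $1\le\Lambda(g)\le2\phi+2$. If $g$ is quasiconcave, that is, nondecreasing up to a mode and nondecreasing in the reverse direction down to it, then $\Lambda(g)\le4$. Indeed, set aside the interval containing the mode and its two neighbors. On every other interval in (1.3), the supremum is at most the mean of $g$ over the next interval toward the mode.

The central result of the paper is the next estimate, whose proof occupies Sections 3 and 4.

**THEOREM 1.2.** *Let $d\ge2$ and $n\in\{d,d+1\}$. Let $F$ be a $\phi$-smooth problem of type $(N,n,d)$ all of whose densities satisfy $\Lambda(g)\le\Lambda$. Then*

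$$\mathbf E\operatorname{Card}(v(F))\le C\left(\frac{N^2\phi\log(2\Lambda)}{\log N}\right)^{n-1}. \tag{1.4}$$

Section 5 supplies a lower bound.

**THEOREM 1.3.** *Let $d\ge2$ and $n\in\{d,d+1\}$. If $N$ is sufficiently large in terms of $n$ and $1\le\phi\le2^{N/(4n)}$, then there is a $\phi$-smooth problem of type $(N,n,d)$, with each entry of $W$ uniform on an interval of length $1/\phi$, such that*

$$\mathbf E\operatorname{Card}(v(F))\ge c\left(\frac{N^2\phi}{\log N}\right)^{n-1}. \tag{1.5}$$

**COROLLARY 1.4.** *Under the assumptions of Theorem 1.3, the supremum of $\mathbf E\operatorname{Card}(v(F))$ over the $\phi$-smooth problems of type $(N,n,d)$ with quasiconcave densities is*

$$\Theta\big((N^2\phi/\log N)^{n-1}\big),$$

*with constants depending only on $n$. For each fixed $\phi\ge1$, the supremum over all $\phi$-smooth problems of this type is $\Theta((N^2/\log N)^{n-1})$, with constants depending on $n$ and $\phi$.*

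For arbitrary densities and unbounded $\phi$, our bounds differ by a factor of order $\min\{\log(2\phi),\log N\}^{n-1}$. We do not know the exact order in that case.

The case $n=d=2$ covers bicriteria knapsack, shortest path and spanning tree problems in which both criteria are perturbed. The assumption $d\ge2$ is necessary, by the $\Omega(N^2)$ example of [2]. Nor can coefficients be allowed to vanish identically, as they are in the zero-preserving model of [5]. To see this, place $d$ independent copies of that example on disjoint blocks of variables and add their deterministic criteria. A point which is minimal in each block is minimal for the whole problem, so there are $\Omega(N^{2d})$ minimal values on average.

The upper bounds begin with the perturbation of [13, Proposition 3.3], which adds a small multiple of a distance function to every criterion. On the cube the function $\rho(x,\cdot)$ is affine, so this perturbation is a translation of the coefficients. It separates the value at a point of minimum $x$ from the value at a competing point $y$ by $\rho(x,y)/(N\phi)$. Similar translations appear in scalar problems in [8, 12]. The main work, in Section 3, is to show that a competitor with a very close value is rarely at Hamming distance much smaller than $\log N$.

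Several standard devices are also used. Conditioning on all but a few columns follows [1, 5, 9], and the threshold for a single coefficient comes from [3, 10]. The lower bound uses random sampling as in [6], translated copies as in [4], and the Bhattacharyya bound of coding theory. Its scale was suggested by the integrality gap estimates of [7].

## 2. Proof of Proposition 1.1

In Sections 2 and 4 we multiply $W$ by $\phi$, which does not change the points of minimum. The entries then lie in $[-\phi,\phi]$ and have densities bounded by $1$.

Call $y\in X\setminus\{x\}$ a *rival* of $x$ if $n=d$, or if $n=d+1$ and $f(y)\le f(x)$. Of any two distinct points, at least one is a rival of the other. Almost surely $W$ is injective on $X$. In that case every point of minimum $x$ satisfies

$$W(y-x)\not\le0\quad\text{for every rival }y\text{ of }x. \tag{2.1}$$

Put $\delta=1/N$. For the density $g$ of an entry, set

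$$\tilde g=g+\mathbf 1_{[-\phi-\delta,-\phi)\cup(\phi,\phi+\delta]}. \tag{2.2}$$

Let $\widetilde W$ have independent entries with the densities $\tilde g/(1+2\delta)$. These entries lie in $[-2\phi,2\phi]$. We say that $x$ is *sharp* if

$$\max_{r\le d}\big(\widetilde W(y-x)\big)_r>\rho(x,y)/N\quad\text{for every rival }y\text{ of }x. \tag{2.3}$$

**LEMMA 2.1.** *The expectation of $\operatorname{Card}(v(F))$ is at most $e^{2d}$ times the expected number of sharp points.*

*Proof.* For each entry define

$$q(t)=\inf\Big\{w:\int_{-\infty}^w\tilde g\ge t+\delta\Big\},\qquad -\delta<t<1+\delta.$$

This map sends Lebesgue measure on $(0,1)$ to the measure with density $g$, and Lebesgue measure on $(-\delta,1+\delta)$ to the measure with density $\tilde g$. Since $\tilde g\le1$, we have $q(t')-q(t)\ge t'-t$ for $t'\ge t$.

Fix $x$ and write $W_{rj}=q_{rj}(U_{rj})$, with $U$ uniform on $(0,1)^{d\times N}$. Put

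$$U'_{rj}=U_{rj}+\delta(1-2x_j),\qquad W'_{rj}=q_{rj}(U'_{rj}).$$

Then for all $y$,

$$W'(y-x)\ge W(y-x)+\delta\rho(x,y)(1,\dots,1).$$

Thus (2.1) for $W$ implies (2.3) for $W'$. The map $U\mapsto U'$ is a translation into $(-\delta,1+\delta)^{d\times N}$, a set of volume $(1+2/N)^{dN}\le e^{2d}$. Hence the probability of (2.1) is at most $e^{2d}$ times the probability that $x$ is sharp. Sum over $x$. $\square$

For $\zeta\in\mathbb R^d$, put

$$\bar\zeta=(\zeta_1-\zeta_d,\dots,\zeta_{d-1}-\zeta_d)\in\mathbb R^{d-1}. \tag{2.4}$$

Let $J\subset[N]$ and $0<s\le1$. We say that $x$ is *$(s,J)$-isolated* if every rival $y$ which agrees with $x$ on $J$ satisfies

$$\widetilde W(y-x)\not\le0,\qquad\|\widetilde W(y-x)\|>s.$$

This property does not depend on the columns of $\widetilde W$ with indices in $J$.

**LEMMA 2.2.** *There are at most $2^{|J|}(17N\phi/s)^{n-1}$ points which are $(s,J)$-isolated.*

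*Proof.* Consider those with a prescribed restriction to $J$. Their images under $\widetilde W$ lie in a cube of side $4N\phi$ and are at mutual distances greater than $s$. This settles the case $n=d+1$.

If $n=d$, then the difference $\zeta$ of two such images has both a positive and a negative coordinate. Therefore $s<\|\zeta\|\le2\|\bar\zeta\|$. The vectors $\overline{\widetilde Wx}$ lie in a cube of side $8N\phi$ in $\mathbb R^{n-1}$ and are at mutual distances greater than $s/2$. There are at most $(16N\phi/s+1)^{n-1}$ of them. $\square$

Every sharp point is $(1/N,\emptyset)$-isolated, so the two lemmas give (1.2). $\square$

## 3. Auxiliary results

The results of this section are deterministic. Fix natural numbers $m,k$ with

$$2m\le k\le c_0\log N,\qquad c_0=2^{-d-5}, \tag{3.1}$$

and put

$$b=k/N,\qquad\lambda=N^{1/(32m)},\qquad\gamma=\lambda b. \tag{3.2}$$

Then $b\le\gamma\le1$.

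A *cell* is a set $l+[0,1)^d$ with $l\in\mathbb Z^d$. For a vector $z_j\in\mathbb R^d$, we use the coordinates

$$a_j=\bar z_j\in\mathbb R^{d-1},\qquad h_j=(z_j)_d\in\mathbb R.$$

This change of variables preserves Lebesgue measure. It maps the cell $Q=l+[0,1)^d$ into $D_Q\times\mathbb R$, where $D_Q=\bar l+[-1,1]^{d-1}$.

Let $I\subset[N]$. Let $\mathcal H$ be a nonempty, linearly ordered family of subsets of $I$, each with at most $2m$ elements, and let $D$ be a translate of $[-1,1]^{d-1}$. Given vectors $z_j$, $j\in I$, define

$$\psi_A(u)=h(A)+2\|u+a(A)\|,\qquad A\subset I,\ u\in\mathbb R^{d-1}. \tag{3.3}$$

Rank the members of $\mathcal H$ by increasing $\psi_A(u)$, breaking ties by the given order. Let $A(u)$ be the first member and $A'(u)$ the second. Put

$$\Delta(u)=\psi_{A'(u)}(u)-\psi_{A(u)}(u),$$

with $\Delta(u)=\infty$ if $|\mathcal H|=1$. Finally, let

$$E=\{u\in D:\|u+a(A(u))\|\le5b\}. \tag{3.4}$$

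The function $\min_{A\in\mathcal H}\psi_A$ is a lower envelope of cones, and $E$ consists of the points near the vertex of the lowest cone. We bound this set by terms each of which requires integration over at most one of the vectors $z_j$.

**PROPOSITION 3.1.** *There are Borel functions $\alpha$ and $\alpha_j$, $j\in I$, of $u$ and $(z_l)_{l\in I}$, with values in $[0,\infty]$, such that*

$$\mathbf 1_E\le\alpha+\sum_{j\in I}\alpha_j, \tag{3.5}$$

$$\int_D\alpha\,du\le\frac C\lambda,\qquad\int_Q\int_D\alpha_j\,du\,dz_j\le\frac{Cb}{m\lambda}. \tag{3.6}$$

*The estimates hold for every cell $Q$ and all values of the vectors which are not integrated.*

*Proof.* Let $\mu$ be normalized Lebesgue measure on $D$, and put

$$p_j=\mu\{u\in D:j\in A(u)\}.$$

Split $E$ into the set $E_1$ on which $\Delta(u)>\gamma$, the set $E_2$ on which $\Delta(u)\le\gamma$ and

$$\prod_{l\in A(u)\setminus A'(u)}p_l\le N^{-1/4}, \tag{3.7}$$

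and the remaining set $E_3$.

*The set $E_1$.* Each $\psi_A$ is $2$-Lipschitz. Hence, for $u\in E_1$, the map $A(\cdot)$ is constant on the cube of side $\gamma/2$ centered at $u$. Cubes belonging to different values of $A(\cdot)$ are disjoint, and all of them lie in a cube of side $3$. Thus $A(\cdot)$ takes at most $(6/\gamma)^{d-1}$ values on $E_1$.

By (3.4), each value accounts for Lebesgue measure at most $(10b)^{d-1}$. Since $d\ge2$, the function $\alpha=\mathbf 1_{E_1}$ has integral at most $(60/\lambda)^{d-1}\le C/\lambda$.

*The set $E_2$.* Let $u\in E_2$ and $t=|A(u)\setminus A'(u)|$. By (3.7), $1\le t\le2m$. The function $tN^{1/(8t)}$ decreases for $0<t\le(\log N)/8$. The arithmetic-geometric mean inequality therefore gives

$$\sum_{j\in A(u)\setminus A'(u)}p_j^{-1/2}\ge tN^{1/(8t)}\ge2m\lambda^2,$$

where $0^{-1/2}=\infty$. Define

$$\alpha'_j=\frac{p_j^{-1/2}}{2m\lambda^2}\quad\text{if }\Delta(u)\le\gamma\text{ and }j\in A(u)\setminus A'(u),$$

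and $\alpha'_j=0$ otherwise. Then $\mathbf 1_{E_2}\le\sum_j\alpha'_j$.

To estimate $\alpha'_j$, we may assume that both subfamilies

$$\mathcal H_0=\{A\in\mathcal H:j\notin A\},\qquad\mathcal H_1=\{A\in\mathcal H:j\in A\}$$

are nonempty. Fix $a_j$ and all $z_l$ with $l\ne j$, and set

$$\tau(u)=\min_{A\in\mathcal H_0}\psi_A(u)-\min_{A\in\mathcal H_1}\psi_{A\setminus\{j\}}(u+a_j). \tag{3.8}$$

This function does not depend on $h_j$. If $h_j<\tau(u)$, then $j\in A(u)$. If $\alpha'_j\ne0$, then $\Delta(u)=\tau(u)-h_j$, and so $h_j\in[\tau(u)-\gamma,\tau(u)]$.

Put $G(u)=\mu\{u'\in D:\tau(u')\ge\tau(u)\}$. Whenever $h_j<\tau(u)$, we have $p_j\ge G(u)$. Moreover, $\mu\{G\le s\}\le s$ for $0\le s\le1$, and hence $\int G^{-1/2}d\mu\le2$. It follows that

$$\int_D\int_{\mathbb R}\alpha'_j\,dh_j\,d\mu(u)\le\frac{\gamma}{2m\lambda^2}\int_DG^{-1/2}d\mu\le\frac b{m\lambda}.$$

Integrating over $a_j\in D_Q$ gives the second estimate of (3.6) for $\alpha'_j$.

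*The set $E_3$.* Let $\alpha''_j$ be the indicator of the conditions that $u\in E_3$ and that $j$ belongs to exactly one of $A(u),A'(u)$. Then $\mathbf 1_{E_3}\le\sum_j\alpha''_j$.

Fix $j$, the cell $Q$ and all $z_l$ with $l\ne j$. Again we may assume that $\mathcal H_0$ and $\mathcal H_1$ are nonempty. Let $A_0(u)$ minimize $\psi_A(u)$ over $\mathcal H_0$, and let $A_1(u')$ minimize $\psi_{A\setminus\{j\}}(u')$ over $\mathcal H_1$, with the same rule for ties. Neither map depends on $z_j$. We always have

$$A(u)\in\{A_0(u),A_1(u+a_j)\}. \tag{3.9}$$

When $\alpha''_j\ne0$, the other member of this pair is $A'(u)$.

Let $D'=D+D_Q$, a cube of side $4$, and put

$$q_l=2^{1-d}\Big(\operatorname{vol}\{u\in D:l\in A_0(u)\}+\operatorname{vol}\{u'\in D':l\in A_1(u')\}\Big).$$

These numbers do not depend on $z_j\in Q$. By (3.9), $p_l\le q_l$ for every $z_j\in Q$. Also $\sum_lq_l\le2m(1+2^{d-1})\le2^{d+1}m$.

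For $A'\in\mathcal H$, let $\mathcal N(A')$ be the family of sets $A\in\mathcal H$ with $\prod_{l\in A\setminus A'}q_l>N^{-1/4}$. Choosing $A\cap A'$ and $A\setminus A'$ separately and using (3.1), we obtain

$$|\mathcal N(A')|\le4^mN^{1/4}\prod_{l\in I}(1+q_l)\le4^mN^{1/4}e^{2^{d+1}m}\le N^{1/3}. \tag{3.10}$$

Now replace the variables $(u,a_j,h_j)$ by $(u,u',h_j)$, where $u'=u+a_j\in D'$. Suppose that $\alpha''_j\ne0$.

- If $j\notin A(u)$, then $A'(u)=A_1(u')$. By (3.4), $u$ is within $5b$ of $-a(A)$ for some $A\in\mathcal N(A_1(u'))\cap\mathcal H_0$.
- If $j\in A(u)$, then $A'(u)=A_0(u)$. By (3.4), $u'$ is within $5b$ of $-a(A\setminus\{j\})$ for some $A\in\mathcal N(A_0(u))\cap\mathcal H_1$.

By (3.10) and Fubini's theorem, $(u,u')$ is confined to a set of measure at most $CN^{1/3}b^{d-1}\le CN^{1/3}b$. In both cases $h_j$ is within $\gamma$ of the number (3.8), which is determined by $(u,u')$. Consequently,

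$$\int_Q\int_D\alpha''_j\,du\,dz_j\le CN^{1/3}b\gamma\le\frac{Cb}{m\lambda}.$$

The last inequality holds because $m\lambda^2N^{1/3}b\le N^{1/16+1/3-1}(\log N)^2\le C$. Taking $\alpha_j=\alpha'_j+\alpha''_j$ finishes the proof. $\square$

**PROPOSITION 3.2.** *Assume (3.1). Let $\mathcal G$ be a family of sets $B\subset[N]$ with $m\le|B|<2m$. For $z=(z_1,\dots,z_N)\in(\mathbb R^d)^N$, let $\Phi(z)$ be the indicator of the conditions*

$$z(B)\not\le0\ \text{ for all }B\in\mathcal G,\qquad\|z(B)\|\le b\ \text{ for some }B\in\mathcal G. \tag{3.11}$$

*Then there are Borel functions $\Psi_J:(\mathbb R^d)^N\to[0,\infty]$, indexed by the sets $J\subset[N]$ with $1\le|J|\le2$, such that $\Phi\le\sum_J\Psi_J$ and*

$$\int_{\prod_{j\in J}Q_j}\Psi_J\prod_{j\in J}dz_j\le C\Big(\frac km\Big)^2N^{-1/(32m)}N^{-|J|} \tag{3.12}$$

*for all cells $Q_j$ and all values of the vectors $z_l$, $l\notin J$.*

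*Proof.* Put $\psi(\zeta)=\zeta_d+2\|\bar\zeta\|$. If $\zeta\not\le0$, then $\zeta_d+\|\bar\zeta\|\ge\max_r\zeta_r>0$. Hence

$$\|\bar\zeta\|<\psi(\zeta)\le5\|\zeta\|\qquad\text{for }\zeta\not\le0. \tag{3.13}$$

Order $\mathcal G$ linearly. For each index $i$ which belongs to some member of $\mathcal G$, apply Proposition 3.1 with

$$I=[N]\setminus\{i\},\qquad\mathcal H=\{B\setminus\{i\}:i\in B\in\mathcal G\},\qquad D=D_Q.$$

Here $\mathcal H$ inherits its order from $\mathcal G$, and $Q$ is the cell containing $z_i$. Denote the resulting objects by $A^i$, $E^i$, $\alpha^i$ and $\alpha^i_j$. They depend on $z_i$ only through its cell. Let $\chi_i$ be the indicator of

$$0\le h_i+\psi_{A^i(a_i)}(a_i)\le5b.$$

Suppose that $\Phi(z)=1$, and let $B$ be the first minimizer of $\psi(z(B))$ in $\mathcal G$. By (3.11) and (3.13),

$$\|a(B)\|<\psi(z(B))\le5b.$$

For $i\notin A$ we have $\psi(z(A\cup\{i\}))=h_i+\psi_A(a_i)$. Thus every $i\in B$ satisfies $A^i(a_i)=B\setminus\{i\}$, $\chi_i=1$ and $a_i\in E^i$. Since $|B|\ge m$, relation (3.5) gives

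$$\Phi\le\frac1m\sum_i\chi_i\Big(\alpha^i(a_i)+\sum_{j\ne i}\alpha^i_j(a_i)\Big).$$

Set

$$\Psi_{\{i\}}=\frac{\chi_i\alpha^i(a_i)}m,\qquad\Psi_{\{i,j\}}=\frac{\chi_i\alpha^i_j(a_i)+\chi_j\alpha^j_i(a_j)}m,$$

where a term containing $\chi_i$ is zero if $i$ belongs to no member of $\mathcal G$.

In a term containing $\chi_i$, integrate first over $h_i$. Within a fixed cell only $\chi_i$ depends on this variable, and it confines $h_i$ to an interval of length $5b$. By (3.6), the integrals in (3.12) are at most $Cb/(m\lambda)$ for $|J|=1$ and $Cb^2/(m^2\lambda)$ for $|J|=2$. Since $b=k/N$ and $k\ge m$, this proves (3.12). $\square$

## 4. Proof of Theorem 1.2

We return to the notation of Section 2. Let $R(x)$ be the minimum of $\|\widetilde W(y-x)\|$ over the rivals $y$ of $x$, with $R(x)=\infty$ if there are none. Every sharp point has $R(x)>1/N$.

**LEMMA 4.1.** *Let $k$ be a power of two with $2\le k\le c_0\log N$. Let $S_k$ be the number of sharp points $x$ with $k/(2N)<R(x)\le k/N$. Then*

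$$\mathbf ES_k\le C(\Lambda+4)^{2d}\Big(\frac{N^2\phi}k\Big)^{n-1}N^{-1/(32k)}. \tag{4.1}$$

*Proof.* Let $\tilde w_j$ be the columns of $\widetilde W$, and put $z^x_j=(1-2x_j)\tilde w_j$. Then $\widetilde W(y-x)=z^x(x\triangle y)$.

Each interval added in (2.2) meets at most two of the intervals $[l,l+1)$, $l\in\mathbb Z$. By (1.3) and independence, the density of $z^x_j$ is therefore bounded almost everywhere by a function

$$\sum_Q\omega_Q\mathbf 1_Q,\qquad\omega_Q\ge0,\quad\sum_Q\omega_Q\le(\Lambda+4)^d, \tag{4.2}$$

where $Q$ runs over the cells.

For $m=1,2,4,\dots,k/2$, apply Proposition 3.2 to the deterministic family

$$\mathcal G_{x,m}=\{x\triangle y:y\text{ is a rival of }x,\ m\le\rho(x,y)<2m\},$$

and denote the resulting functions by $\Psi_J^{x,m}$. Let $I_J(x)$ be the indicator that $x$ is $(k/(2N),J)$-isolated.

Suppose that $x$ is counted by $S_k$. Then $I_J(x)=1$ for every $J$. By (2.3), a rival $y$ which realizes $R(x)$ satisfies $\rho(x,y)<k$. Hence $z^x$ satisfies (3.11) for one of the families $\mathcal G_{x,m}$. Therefore

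$$S_k\le\sum_m\sum_J\sum_{x\in X}I_J(x)\Psi_J^{x,m}(z^x).$$

In each term, condition on the columns outside $J$. They determine $I_J(x)$. By (3.12) and (4.2), the expectation of the term is at most

$$C(\Lambda+4)^{2d}(k/m)^2N^{-1/(32m)}N^{-|J|}\,\mathbf EI_J(x).$$

Lemma 2.2 gives $\sum_xI_J(x)\le C(N^2\phi/k)^{n-1}$, and $\sum_JN^{-|J|}\le2$.

It remains to sum over $m$. Put $t=(\log N)/k\ge1$. Since $lt\ge t+l-1$ for $l\ge1$,

$$\sum_m(k/m)^2N^{-1/(32m)}\le\sum_{l=1}^\infty l^2e^{-lt/32}\le Ce^{-t/32}.$$

This proves (4.1). $\square$

*Proof of Theorem 1.2.* Put

$$k_*=\min\Big\{c_0\log2,\frac1{384d}\Big\}\frac{\log N}{\log(2\Lambda)}.$$

If $k_*<2$, then (1.4) follows from Proposition 1.1. Otherwise, let $k_0$ be the largest power of two not exceeding $k_*$. By Lemma 2.2, the number of sharp points with $R(x)>k_0/N$ is at most

$$C(N^2\phi/k_*)^{n-1}. \tag{4.3}$$

Every other sharp point is counted by one of $S_2,S_4,\dots,S_{k_0}$. For these values of $k$, we have $k\le c_0\log N$ and

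$$(\Lambda+4)^{2d}\le(2\Lambda)^{6d}\le N^{1/(64k)}.$$

Writing $t_k=(\log N)/k$, we obtain from Lemma 4.1 that

$$\sum_k\mathbf ES_k\le C\Big(\frac{N^2\phi}{\log N}\Big)^{n-1}\sum_kt_k^{n-1}e^{-t_k/64}. \tag{4.4}$$

The numbers $t_k$ form a geometric progression with ratio $1/2$, so the last sum is at most $C$. Now (1.4) follows from (4.3), (4.4) and Lemma 2.1. $\square$

## 5. Proof of Theorem 1.3

Let $\mathbf P$ be the law of independent vectors $z_1,\dots,z_N$, uniform on $[-1,1]^n$. Put

$$\nu=\operatorname{Card}\{B\subset[N]:z(B)\le0\}.$$

The empty set is counted, so $\nu\ge1$.

**LEMMA 5.1.** *For all sufficiently large $N$ there is $M\ge1$ such that*

$$2^N\mathbf P(\nu\le M)\ge cM(N^2/\log N)^{n-1}. \tag{5.1}$$

*Proof.* Put $k=K_1\log N$ and $\beta=N/k$, and let

$$\Gamma=\Big[\frac1{4n},\frac1{2n}\Big]^{n-1}\cap\frac{K_2}{\beta\sqrt k}\,\mathbb Z^{n-1}.$$

The constants $K_1\ge24n$ and $K_2\ge1$ will be chosen in terms of $n$. For large $N$,

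$$c(\beta\sqrt k)^{n-1}\le|\Gamma|\le N^{n-1}. \tag{5.2}$$

Let $\sigma(s)=(1+e^{-s})^{-1}$. For $\theta\in\Gamma$, define

$$\xi_\theta=\beta(1,\theta),\qquad L_\theta=-\sum_{j=1}^N\log\sigma(\xi_\theta\cdot z_j),\qquad d\mathbf P_\theta=2^Ne^{-L_\theta}d\mathbf P.$$

Since $\sigma(s)+\sigma(-s)=1$, each $\mathbf P_\theta$ is a probability measure. Under it, the $z_j$ are independent and identically distributed.

For a single vector $\zeta=z_j$, let $s=\xi_\theta\cdot\zeta$, and let $a$ consist of its last $n-1$ coordinates. Under $\mathbf P$, the vector $a$ is uniform on $[-1,1]^{n-1}$. Given $a$, the number $s$ is uniform on an interval of length $2\beta$ containing $[-\beta/2,\beta/2]$. We need three estimates.

*First estimate.* Put $\kappa=-\int_{\mathbb R}\sigma\log\sigma$. Under $\mathbf P_\theta$, the mean of $L_\theta$ is $k(\kappa+O(e^{-\beta/4}))$, and its variance is at most $k\int_{\mathbb R}\sigma\log^2\sigma\le Ck$. By Chebyshev's inequality, there is a constant $C_1$ such that

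$$\mathbf P_\theta\big(|L_\theta-\kappa k|>C_1\sqrt k\big)\le1/6. \tag{5.3}$$

*Second estimate.* Let $\theta'\in\Gamma\setminus\{\theta\}$ and $t=\beta(\theta'-\theta)\cdot a$. With $\mathbf E$ denoting expectation under $\mathbf P$,

$$\mathbf P_\theta(L_{\theta'}\le L_\theta)\le\mathbf E_\theta e^{(L_\theta-L_{\theta'})/2}=\Big(1-\mathbf E\big(\sqrt{\sigma(s+t)}-\sqrt{\sigma(s)}\big)^2\Big)^N.$$

For $|s|\le1$, the squared difference is at least an absolute constant times $\min\{1,t^2\}$. Given $a$, the event $|s|\le1$ has probability $1/\beta$. Conditioning on all but one coordinate of $a$ shows that $|t|\ge\beta\|\theta'-\theta\|/2$ with probability at least $1/2$. Hence, for an absolute constant $c_1>0$,

$$\mathbf P_\theta(L_{\theta'}\le L_\theta)\le\exp\big(-c_1k\min\{1,\beta^2\|\theta'-\theta\|^2\}\big).$$

The sum of these bounds over $\theta'\ne\theta$ is at most

$$N^{n-1}e^{-c_1k}+\sum_{l\in\mathbb Z^{n-1}\setminus\{0\}}e^{-c_1K_2^2\|l\|^2}.$$

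Choose $K_1=n\max\{24,1/c_1\}$ and take $K_2$ sufficiently large. Then, for large $N$,

$$\mathbf P_\theta(L_{\theta'}\le L_\theta\text{ for some }\theta'\ne\theta)\le1/6. \tag{5.4}$$

*Third estimate.* Given $z$, form a random set $B$ by including each $j$ independently with probability $\sigma(-\xi_\theta\cdot z_j)$. A particular set $B_0$ has probability $e^{-L_\theta-\xi_\theta\cdot z(B_0)}$. Thus

$$\mathbf E_\theta(\nu e^{-L_\theta})=\mathbf E_\theta\big(e^{\xi_\theta\cdot z(B)}\mathbf 1_{\{z(B)\le0\}}\big), \tag{5.5}$$

where the right side also averages over $B$.

The summands $\mathbf 1_{\{j\in B\}}z_j$ are independent. In the coordinates $(s,a)$, the law of each dominates the measure on $[-1,1]^n$ with density

$$2^{1-n}\beta^{-1}\sigma(s)\sigma(-s)\ge2^{-n}/(3\beta).$$

We may therefore regard each summand as being drawn from the uniform law on this cube with probability $1/(3\beta)$, and from another law otherwise. By Chernoff's bound, at least $k/6$ summands are of the first kind, except with probability $e^{-k/24}\le N^{-n}$.

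A sum of $l$ independent uniform variables on $[-1,1]$ has density at most $Cl^{-1/2}$, and the map $\zeta\mapsto(s,a)$ has determinant $\beta$. Outside the exceptional event, the conditional density of $z(B)$, given the kinds of the summands, is thus at most $C\beta k^{-n/2}$.

The function $e^{\xi_\theta\cdot\zeta}\mathbf 1_{\{\zeta\le0\}}$ is bounded by $1$ and has integral at most $C\beta^{-n}$. So (5.5) is at most $\eta=C_2\beta^{1-n}k^{-n/2}$, for a constant $C_2$ depending only on $n$. By Markov's inequality,

$$\mathbf P_\theta(\nu>6\eta e^{L_\theta})\le1/6. \tag{5.6}$$

Let $G_\theta$ be the event that none of the events in (5.3), (5.4) and (5.6) occurs. Then $\mathbf P_\theta(G_\theta)\ge1/2$. The events $G_\theta$ are disjoint, because on $G_\theta$ the point $\theta$ is the unique minimizer of $\theta'\mapsto L_{\theta'}$.

Cover $[\kappa k-C_1\sqrt k,\kappa k+C_1\sqrt k]$ by at most $C\sqrt k$ unit intervals. For one of them, say $[T,T+1]$, the events $G'_\theta=G_\theta\cap\{T\le L_\theta\le T+1\}$ satisfy

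$$\sum_\theta\mathbf P_\theta(G'_\theta)\ge c|\Gamma|/\sqrt k.$$

Put $M=6\eta e^{T+1}$. On these events $1\le\nu\le M$, so $M\ge1$. By (5.2),

$$2^N\mathbf P(\nu\le M)\ge e^T\sum_\theta\mathbf P_\theta(G'_\theta)\ge\frac{cM|\Gamma|}{\eta\sqrt k}\ge cM(\beta^2k)^{n-1}.$$

Since $\beta^2k=N^2/k$, this is (5.1). $\square$

*Proof of Theorem 1.3.* It suffices to treat $d=n$. For $d=n-1$, take the problem with $n$ random criteria and fix its last row at a value for which the conditional expectation of $\operatorname{Card}(v(F))$ is at least the unconditional one.

Put $N_0=\lfloor N/2\rfloor$. Let $W_0$ be an $n\times N_0$ matrix with independent entries, uniform on $[-1/(2\phi),1/(2\phi)]$. Apply Lemma 5.1 with $N_0$ in place of $N$. By symmetry and scaling, for every $x\in\{0,1\}^{N_0}$ the number of points $y$ with $W_0y\le W_0x$ has the same law as $\nu$.

Retain each point of $\{0,1\}^{N_0}$ independently with probability $1/M$. A point $x$ with at most $M$ such points $y$ is retained and becomes a point of minimum with probability at least $M^{-1}(1-1/M)^{M-1}\ge1/(eM)$. Distinct points have distinct values almost surely. By (5.1), there is a deterministic set $X_0$ on which $W_0$ has at least

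$$c(N^2/\log N)^{n-1} \tag{5.7}$$

minimal values on average.

We use the other variables to make incomparable translates of this problem. Let $e_1,\dots,e_n$ be the standard basis, and let $q=\lfloor N/(4n)\rfloor$. For each $r<n$, introduce $q$ columns with mean $(e_r-e_n)/2$, and $q$ columns with means $2^{-l}(e_r-e_n)$, $l=1,\dots,q$. This uses at most $N/2$ variables, and any remaining columns get mean zero. All entries are independent and uniform on intervals of length $1/\phi$ centered at their means. These intervals lie in $[-1,1]$.

Let $\ell$ be the integer power of two in $(N/\phi,2N/\phi]$. The bound on $\phi$ gives $\ell\ge2^{-q}$. Therefore every vector

$$\sum_{r<n}t_r(e_r-e_n),\qquad t_r\in\ell\mathbb Z\cap[0,q/2], \tag{5.8}$$

is a sum of means of distinct new columns. Choose one assignment of the new variables for each vector (5.8), and let $X_1$ be the set of these assignments. Then

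$$|X_1|\ge\big(q/(2\ell)\big)^{n-1}\ge c\phi^{n-1}. \tag{5.9}$$

Take $X=X_0\times X_1$. The value at any point of $X$ is within $N/(2\phi)$ of the corresponding vector (5.8). The difference of two distinct vectors (5.8) lies in $\ell\mathbb Z^n$ and has coordinate sum zero. It therefore has one coordinate at least $\ell$ and another at most $-\ell$.

Since $\ell>N/\phi$, points with different components in $X_1$ have incomparable values. Hence $v(F)$ is a disjoint union of $|X_1|$ translates of the set of minimal values of $W_0$ on $X_0$. Multiplying (5.7) by (5.9) gives (1.5). $\square$
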